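# NEAR-OPTIMAL COVERINGS FOR THE OVERLAPPED GROUP ITERATIVE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *overlapped group* (OG) method solves a symmetric positive definite system of order $N$ by updating, one after another, groups of variables that may overlap. Bioucas-Dias left open how this sequence, the *covering*, should be chosen for a given matrix. We study the question for exact, unrelaxed updates, with groups taken from a given list and repetitions allowed.

Let $n\ge N$, and let $H$ be the additive Schwarz operator of any nonnegative weighting of the list with total weight at most $n$. We construct a covering with fewer than $20n$ groups that removes, from every error, at least $1/24$ of the energy prescribed by $H(I+H)^{-1}$. Conversely, any $n$ updates remove at most four times the energy prescribed by some such weighting. Up to absolute constants, choosing a covering with at least $N$ groups is therefore a semidefinite program. With a second construction, the least number of updates giving a fixed reduction of the energy norm is approximated in polynomial time within a factor $O(\ln(k+1))$, where $k$ is the largest group size. This order is optimal unless P = NP.

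Two further limits are proved: (1) when no list is given and the matrix may be ill conditioned, the group size needed for fast convergence is NP-hard to approximate within any constant; (2) when a list is given, it is undecidable whether some covering reaches the exact solution from every starting vector.

## 1 Introduction

Consider the $N\times N$ symmetric positive definite (SPD) system

$$Ax=b. \tag{1}$$

A step of the OG method [1] solves the equations of one group of variables while the remaining variables are held fixed. The groups are visited according to an *ordered covering* of $\{1,\dots,N\}$. In the language of domain decomposition, this is a multiplicative Schwarz method.

It is proved in [1] that every covering gives a convergent iteration, and that sliding groups give the solution in one sweep when $A^{-1}$ has a sufficiently narrow band. The experiments reported there show rates that differ by orders of magnitude from one covering to another. How to find a good covering for a given matrix is left open [1, Section 4]. That question is the subject of this paper.

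### 1.1 Fixed Orders

The energy norm of a given sweep is expressed by the identity of Xu and Zikatanov [2]. It can be bounded through the spectrum of the additive method, with a loss that depends on the largest eigenvalue and on the logarithm of the number of groups [3]. The logarithm is needed for some orders [4]. Recent analyses of overlapping methods for prescribed groups include [5], [6].

Less is known when the order may be chosen. The closest result is due to Oswald and Zhou [7], who deduced it from the solution of the Kadison-Singer problem. If $A$ has unit diagonal, some permutation of the variables makes a Gauss-Seidel (GS) sweep remove a fraction $c\,\lambda_{\min}/\lambda_{\max}^2$ of the energy, where $c>0$ is absolute. The dependence on $\lambda_{\max}$ cannot be avoided with permutations: on the matrix of Sun and Ye [8], every permutation is slower than random selection by a factor of order $N^2$. These results do not address the selection of groups among many overlapping candidates.

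### 1.2 Random and Greedy Orders

When groups are drawn at random, the expected energy decays at a rate given by the smallest eigenvalue of the averaged additive operator [9], [10]. Greedy selection does as well [10], but its order depends on the right-hand side. The probabilities giving the best such bound solve a semidefinite program [11], [12]. We write its value as $1/\tau$.

An averaging argument then yields a fixed covering that halves every error with about $\tau\ln(4N)$ groups. The same factor $\ln N$ appears in the known rounding of semidefinite covering problems [13]. The argument gives no bound for shorter coverings, although $\tau$ can be arbitrarily large for fixed $N$.

### 1.3 Rationale of the Proposed Rules

For *sums* of rank-one matrices, the barrier method of Batson, Spielman, and Srivastava [14] selects $O(N)$ terms that approximate the whole sum. A sweep is instead a *product* of projections, and the effect of a group depends on all the groups before it. The main observation of this paper, inequality (8) below, compares a fixed additive operator with what remains of it after an arbitrary sweep. It allows a barrier to be moved while the product is being built.

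The results are the following. Items 1 to 3 refer to the energy norm, and groups may be repeated throughout.

1. For any list of groups and any $n\ge N$, the energy reductions attainable with $n$ updates are described by a convex set, up to absolute factors in length and in reduction. The description holds for all errors simultaneously and is constructive (Theorem 1).
2. For a list of groups of size at most $k$, the least number of updates that halves every error lies between $\tau/3$ and $O(\tau\ln(k+1))$. The upper bound is attained by a deterministic rule (Theorem 2).
3. If all groups up to a given size are allowed, and the conditioning is unrestricted, then the size needed for fast convergence is as hard to approximate as the sparsest solution of a linear system (Theorem 3).
4. For a prescribed list, the best spectral radius per update cannot be approximated by any algorithm (Theorem 4).

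Several ingredients are borrowed. The moving barrier comes from [14], and the greedy increase of a determinant from the theory of optimal designs [15], [16]. Inequality (7) and the outer inequality in (6) are known as quantum union bounds [17], [18]. The encoding of words by matrices in Theorem 4 follows Paterson [19], and the passage from zero products to rates follows Tsitsiklis and Blondel [20]. A related undecidability result for quantum measurements is [21].

Section 2 sets the notation and proves the basic inequalities. Section 3 describes two selection rules and their cost. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Coverings and Weightings

We use the energy inner product $\langle e,f\rangle=f^TAe$. The norm $\|\cdot\|$, the adjoint $Y^*=A^{-1}Y^TA$, orthogonality, and the order $\preceq$ all refer to it. The Euclidean norm is written $|\cdot|$.

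A *group* is a nonempty set $S\subset\{1,\dots,N\}$. Let $E_S$ consist of the columns of the identity indexed by $S$. Then

$$P_S=E_S(E_S^TAE_S)^{-1}E_S^TA$$

is the orthogonal projection onto the vectors supported in $S$. An OG update of $S$ replaces the error $e$ by $(I-P_S)e$.

A *list* $\mathcal F$ is a collection of groups whose union is $\{1,\dots,N\}$. Its largest group size is denoted by $k$.

**Definition 1** *For a sequence $g=(S_1,\dots,S_{n_g})$ of members of $\mathcal F$, not necessarily distinct, put*

$$M_g=(I-P_{S_{n_g}})\cdots(I-P_{S_1}),\qquad X_g=I-M_g^*M_g,\qquad \Gamma_g=\sum_{i=1}^{n_g}P_{S_i}. \tag{2}$$

*The sequence is an* ordered covering *if its groups contain every index.*

Thus $M_g$ is the iteration matrix, and $\langle X_ge,e\rangle$ is the energy that one sweep removes from $e$. We have $0\preceq X_g\preceq I$. Appending a group $S$ adds $M_g^*P_SM_g$ to $X_g$. If an index is never visited, then $M_g$ fixes a nonzero vector, so every sequence with $\|M_g\|<1$ is an ordered covering. The subscript $g$ is dropped when it is clear.

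**Definition 2** *A* weighting *is a family $w=(w_S)_{S\in\mathcal F}$ of nonnegative numbers. For a weighting $w$ and an operator $H\succeq0$, put*

$$|w|_1=\sum_S w_S,\qquad H_w=\sum_S w_SP_S,\qquad K(H)=H(I+H)^{-1}. \tag{3}$$

Completing the square gives

$$\langle K(H)e,e\rangle=\min_f\big\{\langle Hf,f\rangle+\|e-f\|^2\big\}. \tag{4}$$

Hence $K$ is monotone and concave, and $K(H)\preceq H$.

**Definition 3** *The* fractional length *and, for $0<\varepsilon<1$, the* $\varepsilon$-length *of the pair $(A,\mathcal F)$ are*

$$\tau=\min\{|w|_1: H_w\succeq I\},\qquad T(\varepsilon)=\min\{n_g:\|M_g\|\le\varepsilon\}. \tag{5}$$

Taking traces shows that $\tau\ge N/k\ge1$.

**Proposition 1** *For every sequence $g$ and every $H\succeq0$,*

$$X\preceq4K(\Gamma)\preceq4\Gamma, \tag{6}$$

$$\Gamma\succeq\frac{1-\|M\|}{1+\|M\|}\,I, \tag{7}$$

$$K(H)\preceq M^*(H+2\Gamma)M+2X. \tag{8}$$

**Proof.** Let $v_i$ be the correction made by the $i$-th update, starting from $e$. Then $v_i=P_{S_i}v_i$, $\sum v_i=(I-M)e$, and $\sum\|v_i\|^2=\langle Xe,e\rangle$. The Cauchy-Schwarz inequality gives, for all $f$,

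$$\langle(I-M)e,f\rangle^2\le\langle Xe,e\rangle\,\langle\Gamma f,f\rangle. \tag{9}$$

With $d=(I-M)e$, it follows that

$$\langle Xe,e\rangle=2\langle d,f\rangle+2\langle d,e-f\rangle-\|d\|^2\le\tfrac12\langle Xe,e\rangle+2\langle\Gamma f,f\rangle+\|e-f\|^2.$$

Minimizing over $f$ and using (4) proves (6).

For (7) we may assume $\|M\|<1$. Take $f=e$ of unit norm in (9), and put $\mu=\|Me\|$. Then $(1-\mu)^2\le(1-\mu^2)\langle\Gamma e,e\rangle$, which proves (7).

Finally, (9) and $X\preceq I$ give $\|(I-M^*)f\|^2\le\langle\Gamma f,f\rangle$. Since

$$e-Me=Xe-(I-M^*)Me,$$

we obtain $\|e-Me\|^2\le2\langle Xe,e\rangle+2\langle\Gamma Me,Me\rangle$. Choosing $f=Me$ in (4) proves (8). **Q.E.D.**

### 2.1 Connection with Parallel Methods

The operator $H_w$ describes the additive method, in which all groups are solved concurrently and their corrections are summed with weights $w_S$. An eigenvalue $\lambda$ of $H_w$ becomes $\lambda/(1+\lambda)$ in $K(H_w)$. This saturation is natural, since no sweep can remove more energy than is present.

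Inequality (6) says that a sweep is never much better than the saturated additive operator of its own groups. Theorem 1 gives the converse: every weighting is matched by some sweep.

### 2.2 Connection with Set Covering

If $A=I$, then $M_g=0$ for every ordered covering. In this case $T(\varepsilon)$ is the set cover number of $\mathcal F$, and $\tau$ is its fractional relaxation. Lovász [22] bounded their ratio by $1+\ln k$. Theorem 2 extends this bound, with the same leading term, to projections that do not commute.

## 3 Implementation

Both rules build a sequence by appending one group at a time. The matrices $M$ and $X$ always refer to the current sequence, which is initially empty. Neither rule uses $b$.

**Rule 1** *The data are an integer $n\ge N$ and a weighting with $|w|_1\le n$.*

1. *Start from $H_0=(N/|\mathcal F|)\sum_{S\in\mathcal F}P_S$. While some $S$ has $\operatorname{tr}(H_0^{-1}P_S)>2$, replace $H_0$ by $\frac N{N+1}(H_0+P_S)$.*
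2. *Put $H=H_w+H_0$, $K=K(H)$, and $s=-1/24$.*
3. *While $s<1/24$, compute*

$$\ell_S=\operatorname{tr}\big((X-sK)^{-1}M^*P_SM\big),\qquad S\in\mathcal F. \tag{10}$$

*If some $\ell_S>1$, append one such group. Otherwise, increase $s$ by $1/(480n)$.*

**Rule 2** *The datum is a number $p>0$. At each step put $B=M^*M$, and stop if $B=0$. Otherwise, find the unique $u>\|B\|$ with*

$$\operatorname{tr}\big(B(uI-B)^{-1}\big)=p, \tag{11}$$

*and append a group that maximizes $\operatorname{tr}\big((uI-B)^{-1}M^*P_SM\big)$.*

### 3.1 Computational complexity

Once the matrices $P_S$ are formed, a round of either rule takes $O(N^3+|\mathcal F|N^2)$ arithmetic operations, apart from solving the scalar equation (11).

The Appendix shows that Rule 1 ends after $O(N\ln|\mathcal F|+n)$ rounds, whatever the condition number. For rational data, all the numbers involved have polynomial length. Equation (11) may be solved approximately by bisection, as explained in Section A.2.

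In particular, for fixed $k$ the list may consist of *all* groups of at most $k$ variables. The rules are design procedures: they cost more than one direct solution of (1), and their output serves for every right-hand side.

## 4 Convergence Analysis

### 4.1 What can be attained

The first result, proved in the Appendix, is the converse of (6).

**Theorem 1** *Let $A$ be SPD, let $\mathcal F$ be a list, and let $n\ge N$ be an integer. For every weighting with $|w|_1\le n$, Rule 1 returns an ordered covering $g$ with*

$$n_g<20n,\qquad X_g\succeq\tfrac1{24}\,H_w(I+H_w)^{-1}. \tag{12}$$

*Conversely, every sequence $g'$ of at most $n$ groups from $\mathcal F$ satisfies $X_{g'}\preceq4H_w(I+H_w)^{-1}$ for some weighting with $|w|_1\le n$.*

The constants do not depend on the matrix, on the sizes of the groups, or on how they overlap.

Since (12) is an operator inequality, it applies to more than the norm of $M_g$. For a nonzero subspace $U$, let

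$$\delta_U(g)=\min\{\langle X_ge,e\rangle: e\in U,\ \|e\|=1\}.$$

For $U=\mathbb R^N$ this is $1-\|M_g\|^2$. If $U$ is the orthogonal complement of a coarse space, it is the same quantity for the two-level method that has $g$ as its smoother.

**Corollary 1** *Let $A$ be SPD and let $\mathcal F$ be a list.*

*(a) Given rational $A$ and $U$, and $n\ge N$, one can compute an ordered covering $g$ with $n_g<20n$ such that $\delta_U(g)\ge\delta_U(g')/100$ for every sequence $g'$ of at most $n$ groups from $\mathcal F$. The time is polynomial in $n$ and in the size of the data, including the list.*

*(b) Some ordered covering with fewer than $20N$ groups satisfies*

$$\|M_g\|^2\le1-\frac{N}{24(N+\tau)}. \tag{13}$$

*(c) For every ordered covering $g'$ with $n_{g'}\ge N$, there is an ordered covering $g$ that uses only groups of $g'$, has $n_g<20N$, and satisfies $X_g\succeq\dfrac{N}{96\,n_{g'}}X_{g'}$.*

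**Proof.** (a) Maximize, over $|w|_1\le n$, the minimum of $\langle K(H_w)e,e\rangle$ on the unit sphere of $U$. This is a semidefinite program, because $K(H)=H-H(I+H)^{-1}H$ is a Schur complement. By (6), its value is at least $\delta_U(g')/4$.

Uniform weights show that the value is at least $2^{-L}$, with $L$ polynomial in the size of the data. The objective is concave and Lipschitz on a simplex, so the ellipsoid method attains $96/100$ of the value in polynomial time. Now apply Theorem 1.

(b) Scale an optimal weighting in (5) to total weight $N$. Then $H_w\succeq(N/\tau)I$, and Theorem 1 gives (13).

(c) Use the groups of $g'$ as the list, with $n=N$ and $H_w=(N/n_{g'})\Gamma_{g'}$. By (4), $K(a\Gamma)\succeq aK(\Gamma)$ for $0\le a\le1$. Combine (6) and (12). **Q.E.D.**

By (c), a sweep of any length can be compressed to $O(N)$ groups. For every error, the energy removed per update falls by at most an absolute factor.

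When the groups are large, far fewer than $N$ updates may suffice. The second rule covers this case.

**Theorem 2** *Let $A$ be SPD, let $\mathcal F$ be a list, and let $p>0$. After $t$ steps of Rule 2,*

$$\|M\|^2\le\Big(1+\frac Np\Big)\exp\Big(1-\frac{t}{\tau+p/2}\Big). \tag{14}$$

*Consequently, for $0<\varepsilon<1$,*

$$\frac{1-\varepsilon}{1+\varepsilon}\,\tau\ \le\ T(\varepsilon)\ \le\ \Big\lceil\Big(\tau+\frac p2\Big)\Big(1+\ln\Big(1+\frac Np\Big)+2\ln\frac1\varepsilon\Big)\Big\rceil. \tag{15}$$

For $p=\tau$ we have $N/p\le k$, so the order of the system disappears from (15).

**Corollary 2** *Fix $0<\varepsilon<1$. Given a rational SPD matrix and a list, one can compute in polynomial time an ordered covering $g$ and an integer $r$ such that $\|M_g^r\|\le\varepsilon$ and*

$$r\,n_g\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\ln k+O_\varepsilon\big(\ln\ln(k+2)\big)\Big)\,T(\varepsilon). \tag{16}$$

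**Proof.** By semidefinite programming, find $w$ with $H_w\succeq I$ and $\tau'=|w|_1\le2\tau$.

If $\tau'\ge N$, apply Rule 1 to $Nw/\tau'$ with $n=N$. Then (13) holds with $\tau'$ in place of $\tau$, and $r=O_\varepsilon(\tau/N)$ repetitions suffice.

If $\tau'<N$, run Rule 2 with $p=\tau'/\lceil\ln(k+2)\rceil$ and take $r=1$. Since $N\le k\tau$, inequality (14) bounds the number of steps by $\tau\,(\ln k+O_\varepsilon(\ln\ln(k+2)))$.

In both cases the lower bound in (15) gives (16). **Q.E.D.**

Trevisan [23] proved that set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$. By Section 2.2, the order of the factor in (16) is therefore optimal unless P = NP. So is its leading coefficient in the limit $\varepsilon\to0$.

### 4.2 What cannot be computed

The list of all groups of size at most $k$ has polynomial length for fixed $k$. The next result shows that, when $k$ grows, no efficient substitute for it can be expected, even if larger groups are accepted.

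**Theorem 3** *Let $Cy=c$, with $c\ne0$, be a consistent integer system in $m\ge2$ unknowns. Let $\sigma$ be the least number of nonzero entries of a solution, and let $\varepsilon\in(0,1)$ be rational. From $C$, $c$, and $\varepsilon$ one can construct in polynomial time a rational SPD matrix of order $N=m^2+1$ such that:*

*(a) some ordered covering with $m+1$ groups of size at most $m\sigma+1$ has $\|M_g\|\le\varepsilon$;*

*(b) every sequence of groups of size at most $m\sigma$ has $\|M_g\|\ge1-4n_g\varepsilon^2$.*

Take $\varepsilon=2^{-N}$. With groups of size $m\sigma+1$, one short sweep divides the error by $2^N$. With one variable less per group, at least $4^N/8$ updates are needed to halve it.

The number $\sigma$ cannot be approximated in polynomial time within any constant unless P = NP. Nor can it be approximated within $2^{(\log m)^{1-\theta}}$, for any fixed $\theta>0$, unless NP has quasipolynomial-time algorithms [24], [25]. The same two statements, with $N$ in place of $m$, therefore hold for the smallest group size with which $N$ updates can halve every error.

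The last result concerns the spectral radius $\rho(M_g)$, which is the criterion used in [1], and exact termination.

**Theorem 4** *There is an absolute constant $k_0$ with the following properties.*

*(a) Fix $\theta\in(0,1)$. No algorithm, given a rational SPD matrix and a list of groups of size at most $k_0$, distinguishes between these two cases:*

- *some ordered covering from the list has $M_g=0$;*
- *every ordered covering from the list has $\rho(M_g)\ge\theta^{\,n_g}$.*

*(b) Let $A$ be rational, symmetric, and nonsingular, possibly indefinite, and of order at most $k_0$. Let a list be given whose principal submatrices are nonsingular. It is undecidable whether some ordered covering from the list has $\rho(M_g)<1$.*

Thus, for prescribed lists, the band condition of [1, Theorem 2] cannot be extended to a decidable criterion for exact termination.

## 5 Examples

The following examples are analytical.

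**Example 1: single variables.** Let the list consist of the singletons, each with weight one, and let $D_A$ be the diagonal of $A$. Then $H_w=D_A^{-1}A$. Theorem 1 gives fewer than $20N$ GS updates with

$$X_g\succeq\tfrac1{24}(D_A+A)^{-1}A. \tag{17}$$

Repetitions are essential here. Take the matrix $A=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$ of [8], with $0<\lambda<1$ and $N\ge3$. By (17), $1-\|M_g\|^2\ge\lambda/48$.

All permutations are equivalent for this matrix, so consider the natural order and the error $e_i=\sin(2\pi i/N)$. Then $Ae=\lambda e$, and a sweep removes the energy $\lambda^2|(I+L)^{-1}e|^2$, where $L$ is the strictly lower triangular part of $A$. As $\lambda\to0$, the matrix $(I+L)^{-1}$ tends to the first difference matrix. The fraction of energy removed is thus $(4\sin^2(\pi/N)+o(1))\lambda$, which is smaller by a factor of order $N^2$.

**Example 2: inverses built from small groups.** Suppose that $\sum_i z_iz_i^T-A^{-1}$ is positive semidefinite in the ordinary sense, where each $z_i$ is supported in a group $S_i\in\mathcal F$. Since $z_iz_i^TA\preceq\|z_i\|^2P_{S_i}$, we have

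$$\tau\le\sum_i z_i^TAz_i. \tag{18}$$

Conversely, for an optimal weighting in (5), the matrix $H_wA^{-1}$ is such a sum, and the right side of (18) is $\operatorname{tr}H_w\le k\tau$. Hence, for bounded $k$, *$O(N)$ updates can halve every error if and only if $A^{-1}$ is dominated by such a sum with $\sum_i z_i^TAz_i=O(N)$.* This is an approximate counterpart of the band condition in [1], valid for any pattern of groups.

For instance, a diagonally dominant $A^{-1}$ equals such a sum in which each $z_i$ has at most two nonzero entries. The list of all pairs then has $\tau\le N$. By (15) with $p=N$, at most $5N$ updates of pairs halve every error, whatever the condition number.

## 6 Concluding Remarks

For SPD systems and a given list of groups, the choice of a covering is governed by a convex problem. With a budget of at least $N$ updates, the passage from weights to a sweep loses only absolute constants. For a fixed error reduction, it loses at most a logarithm of the group size. The proofs of Theorems 1 and 2 use only that the $P_S$ are orthogonal projections whose ranges span the space. They therefore apply also to Kaczmarz methods and to exact subspace corrections.

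The two remaining freedoms behave differently. Choosing large groups without a list is NP-hard, and optimizing the spectral radius over a list is not computable.

Three questions are not settled here:

1. whether comparable coverings can be found at less than the cost of a direct solution;
2. what can be attained with relaxation factors close to 2;
3. whether Theorem 4 remains true when all groups up to a given size are allowed.

## A Appendix

We use three standard facts for $Y\succeq0$:

- $\det(I+Y)\ge1+\operatorname{tr}Y$;
- $\det(I-Y)\ge1-\operatorname{tr}Y$ when $\operatorname{tr}Y\le1$;
- $\det Y\le(\operatorname{tr}Y/N)^N$.

### A.1 Proof of Theorem 1

The converse statement is (6), with $w_S$ the number of occurrences of $S$ in $g'$. We now analyze Rule 1.

*Step 1 ends.* The operator $H_0$ is positive definite and always comes from a weighting of total weight $N$. Each replacement multiplies its determinant by more than $3(1+1/N)^{-N}>1.1$. On the other hand, $H_0\preceq N\sum_SP_S$, which is $|\mathcal F|$ times its initial value. There are therefore $O(N\ln|\mathcal F|)$ replacements.

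After step 2, the operator $H$ comes from a weighting of total weight at most $2n$, and

$$K^{-1}=I+H^{-1},\qquad\operatorname{tr}(H^{-1}P_S)\le2\quad(S\in\mathcal F). \tag{19}$$

Put $Z=X-sK$, and let $t$ be the current number of groups. Initially $Z=K/24\succ0$. We follow step 3 as long as $t<20n$.

*Appending a group.* This adds $M^*P_SM$ to $Z$. Thus $Z$ remains positive definite, and $\det Z$ is multiplied by at least $1+\ell_S>2$.

*Increasing $s$.* In this case all $\ell_S\le1$. Multiply (8) by $Z^{-1}$ and take traces. Since $X=Z+sK$ and $s\le1/24$,

$$\begin{aligned}\operatorname{tr}(Z^{-1}K)&\le2n+2t+2N+2s\operatorname{tr}(Z^{-1}K)\\&\le44n+\tfrac1{12}\operatorname{tr}(Z^{-1}K).\end{aligned}$$

Hence $\operatorname{tr}(Z^{-1}K)\le48n$. The new value of $Z$ is

$$Z-\frac{K}{480n}=Z^{1/2}(I-Y)Z^{1/2},\qquad Y\succeq0,\quad\operatorname{tr}Y\le\tfrac1{10}.$$

It is positive definite, and the determinant has been multiplied by at least $9/10$. There are at most $40n$ rounds of this kind.

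*The number of groups stays below $20n$.* Suppose that $t$ reaches $20n$. At that moment,

$$\det(24K^{-1}Z)\ge2^{20n}(9/10)^{40n}>15000^{\,n}. \tag{20}$$

By (6) and (19),

$$\operatorname{tr}(K^{-1}X)\le N+4\operatorname{tr}(H^{-1}\Gamma)\le N+8t.$$

Since $s\ge-1/24$, this gives $\operatorname{tr}(24K^{-1}Z)\le25N+3840n\le3865n$. The operator $K^{-1}Z$ is similar to a positive one, so

$$\det(24K^{-1}Z)\le(3865\,n/N)^N\le3865^{\,n}.$$

The last step uses $3865y\le3865^y$ for $y=n/N\ge1$. This contradicts (20).

The rule therefore ends with $t<20n$, $s=1/24$, and $Z\succ0$. Thus $X\succ K(H)/24\succeq K(H_w)/24$. In particular $\|M\|<1$, and the sequence is an ordered covering. **Q.E.D.**

### A.2 Proof of Theorem 2

For $B\succeq0$ and $u>\|B\|$, define

$$\Psi(u,B)=\frac{u^p}{\det(I-B/u)},\qquad\Psi(B)=\inf_{u>\|B\|}\Psi(u,B).$$

Then $\Psi(B)\ge\|B\|^p$, and

$$\frac{\partial\ln\Psi(u,B)}{\partial\ln u}=p-\operatorname{tr}\big(B(uI-B)^{-1}\big). \tag{21}$$

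For $B\ne0$ the trace decreases strictly from infinity to zero. So (11) has a unique solution $u$, and it minimizes $\Psi(u,B)$.

Put $Y_S=M^*P_SM$, and let $w$ attain $\tau$. Then $\sum_Sw_SY_S\succeq B$, and therefore

$$\sum_Sw_S\operatorname{tr}\big((uI-B)^{-1}Y_S\big)\ge p.$$

The group chosen by Rule 2 thus has $\operatorname{tr}((uI-B)^{-1}Y_S)\ge p/\tau$. Appending it replaces $B$ by $B-Y_S$, which multiplies $\det(uI-B)$ by at least $1+p/\tau$. Hence

$$\Psi(B-Y_S)\le\Psi(u,B-Y_S)\le\frac{\Psi(B)}{1+p/\tau}.$$

Initially $B=I$, and the choice $u=1+N/p$ gives

$$\Psi(I)\le(1+N/p)^p(1+p/N)^N\le(1+N/p)^p\exp(p).$$

After $t$ steps,

$$\|M\|^2\le\Psi(B)^{1/p}\le(1+N/p)\exp\Big(1-\frac tp\ln(1+p/\tau)\Big).$$

The inequality $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$ gives (14), and with it the upper bound in (15).

If $\|M_g\|\le\varepsilon$, then (7) gives $\frac{1+\varepsilon}{1-\varepsilon}\Gamma_g\succeq I$. The left side comes from a weighting of total weight $\frac{1+\varepsilon}{1-\varepsilon}n_g$, which proves the lower bound. **Q.E.D.**

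For rational computation, it suffices to take $u>\|B\|$ not above the root of (11), with $\Psi(u,B)\le(1+\delta)\Psi(B)$. The trace in (11) is then at least $p$, and the proof gives (14) with an extra factor $(1+\delta)^{t/p}$. In Corollary 2, an inverse-polynomial $\delta$ keeps this factor below 2. Until the target is reached, the root exceeds $\|B\|$ by at least $\|B\|/p\ge\varepsilon^2/p$. By (21), bisection therefore finds a suitable $u$ with polynomially many digits.

### A.3 Proof of Theorem 3

Let $C_1,\dots,C_m$ be the columns of $C$, and put $\Delta=\prod_j(1+|C_j|^2)$. The Gram determinant of any independent set of columns is an integer between $1$ and $\Delta$. This has two consequences.

First, the squared distance from $c$ to the span of fewer than $\sigma$ columns is a nonzero quotient of Gram determinants. It is therefore at least $1/\Delta$.

Second, a sparsest solution $\chi$ uses independent columns. Each nonzero $\chi_j^2$ is again a quotient of Gram determinants, so $\chi_j^2\le\Delta|c|^2$.

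Write $x=(x_0,y^1,\dots,y^m)$, with $x_0\in\mathbb R$ and $y^i\in\mathbb R^m$. Define $A$ by

$$x^TAx=\varepsilon^2x_0^2+\sum_{i=1}^m\Big(\Delta\,|Cy^i-x_0c|^2+\frac{\varepsilon^4}{m^2\Delta|c|^2}\,|y^i|^2\Big). \tag{22}$$

Let $f$ be the vector with $\langle f,x\rangle=x_0$ for all $x$, and let $z=(1,\chi,\dots,\chi)$. Then

$$\langle f,z\rangle=1,\qquad\|z\|^2\le\varepsilon^2(1+\varepsilon^2),\qquad\frac1{2\varepsilon^2}\le\|f\|^2\le\frac1{\varepsilon^2}. \tag{23}$$

The upper bound on $\|f\|$ follows from $\varepsilon^2x_0^2\le\|x\|^2$, and the lower bound from the first two relations.

(a) The $m$ groups formed by the variables of $y^1,\dots,y^m$ span mutually orthogonal subspaces, whose sum is $f^\perp$. Updating them projects the error onto the line through $f$. Next update the support of $z$, which has $m\sigma+1$ elements. This multiplies the norm of the error by at most the sine of the angle between $f$ and $z$. By (23), that sine is at most $\varepsilon$.

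(b) Let $x$ be supported in a group $S$ of size at most $m\sigma$, with $x_0\ne0$. Some $y^i$ then has fewer than $\sigma$ nonzero entries, so (22) gives $\|x\|^2\ge x_0^2$. Hence $\|P_Sf\|\le1$. By (7) and (23),

$$\frac{1-\|M_g\|}{2}\le\frac{\langle\Gamma_gf,f\rangle}{\|f\|^2}\le2n_g\varepsilon^2.$$

**Q.E.D.**

### A.4 Proof of Theorem 4

An instance of Post's correspondence problem consists of pairs $(u_i,v_i)$, $i=1,\dots,m$, of nonempty words over $\{1,2\}$. It asks whether

$$u_{i_r}\cdots u_{i_1}=v_{i_r}\cdots v_{i_1} \tag{24}$$

for some nonempty sequence of indices. The problem is undecidable for a suitable fixed $m$, as is seen by applying the standard reduction [26] to a universal machine. Put $k_0=12m+2$.

*From coverings to walks.* Partition the indices into parts $J_a$, and let the list consist of the complements of the parts. Let $B$ be a symmetric block matrix with zero diagonal blocks. For a rational $\beta\ne0$ such that $R=I+\beta B$ is nonsingular, put $A=R^{-1}$.

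The diagonal blocks of $R$ are identities. By Jacobi's identity for complementary minors, the listed principal submatrices of $A$ are nonsingular. An update of the complement of $J_a$ keeps the error on $J_a$ and annihilates the residual elsewhere. Its matrix is therefore

$$Q_a=RE_{J_a}E_{J_a}^T. \tag{25}$$

Since $Q_a^2=Q_a$, immediate repetitions can be deleted. For a *walk* $a_1,\dots,a_t$, in which consecutive parts are distinct, (25) shows that

$$Q_{a_t}\cdots Q_{a_1}=0\iff B_{a_ta_{t-1}}\cdots B_{a_2a_1}=0. \tag{26}$$

We construct $B$ so that such a product can vanish exactly when (24) is solvable. Because $B$ is symmetric and every walk is allowed, transposed steps must be prevented from producing a false solution.

*The encoding.* For $(\xi,\eta)$ in the square $\Omega=[0.1,0.8]^2$, put

$$\pi(\xi,\eta)=\Big(\frac{\xi-5/9}{10},\ \frac{\eta-7/9}{10},\ 1\Big)^T.$$

With $h=(1,-1,-1/45)^T$ we have $h^T\pi(\xi,\eta)=(\xi-\eta)/10$.

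Decimal expansions are chosen not to end in nines. Prefixing $u_i$ to the digits of $\xi$, and $v_i$ to those of $\eta$, is an affine map of $\Omega$ into itself. On the vectors $\pi(\xi,\eta)$ it acts through a rational matrix

$$F_i=\begin{bmatrix}\alpha_i&0&\gamma_i/10\\0&\alpha_i'&\gamma_i'/10\\0&0&1\end{bmatrix},\qquad0<\alpha_i,\alpha_i'\le\tfrac1{10},\quad|\gamma_i|,|\gamma_i'|<1.$$

Put also $F_0=\operatorname{diag}(1/10,1/10,1)$, which has the same form. All these matrices are invertible and have Euclidean norm less than 2.

For $i=0,\dots,m$ and $(\xi,\eta)\in\Omega$, direct multiplication gives $F_i^T\pi(\xi,\eta)=\zeta\,\pi(\xi',\eta')$, where

$$0.98\le\zeta\le1.02,\qquad\xi'-\tfrac59=\frac{\alpha_i}{\zeta}\Big(\xi-\tfrac59\Big),\qquad\eta'-\tfrac79=\frac{\alpha_i'}{\zeta}\Big(\eta-\tfrac79\Big).$$

In particular,

$$0.5<\xi'<0.6,\qquad0.7<\eta'<0.8. \tag{27}$$

*The blocks.* Take two parts of size one, called $o$ and $\omega$. Take also $3m$ *inner* parts of size four, called $(i,l)$, with $1\le i\le m$ and $l\in\mathbb Z/3\mathbb Z$. Define

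$$B_{(i,l+1),(j,l)}=F_i\oplus[2]\quad\text{for all }i,j,\qquad B_{(i,l),(j,l)}=F_0\oplus[2]\quad\text{for }i\ne j,$$

$$B_{(i,l),o}=\begin{bmatrix}F_i\,\pi(1/3,1/3)\\0\end{bmatrix},\qquad B_{(i,l),\omega}=\begin{bmatrix}h\\2\end{bmatrix},\qquad B_{\omega,o}=1,$$

and complete $B$ by symmetry.

*The products.* Steps between inner parts are invertible, and all off-diagonal blocks are nonzero. Cut a walk at its visits to $o$ and $\omega$. Its product vanishes if and only if the scalar belonging to some segment between two consecutive visits vanishes. A direct step between $o$ and $\omega$ gives the scalar 1. The other segments are of three kinds.

1. *From $o$ to $o$.* The scalar is a positive multiple of $\pi(\xi,\eta)^T\pi(\xi',\eta')$ for two points of $\Omega$. It is positive.

2. *From $\omega$ to $\omega$, with $r$ steps between inner parts.* The fourth coordinate contributes $4\cdot2^r$. The first three contribute at most $|h|^22^r<3\cdot2^r$ in absolute value. The scalar is positive.

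3. *From $o$ to $\omega$, or the reverse walk, which gives the same scalar.* The scalar is a positive multiple of $\xi-\eta$, where $(\xi,\eta)$ is the last point reached.

   If every step between inner parts increases $l$, then
   $$\xi=0.u_{i_r}\cdots u_{i_1}333\ldots,\qquad\eta=0.v_{i_r}\cdots v_{i_1}333\ldots$$
   with $r\ge1$. These numbers are equal exactly when (24) holds, and every sequence of indices arises in this way.

   Otherwise, apply (27) to the last step between inner parts that does not increase $l$. The later steps only prefix the digits 1 and 2. The first digit outside $\{1,2\}$ is therefore 5 in $\xi$ and 7 in $\eta$, so $\xi\ne\eta$.

By (26), some sequence from the list has $M_g=0$ if and only if (24) is solvable. Such a sequence visits every index. If (24) is not solvable, then no $M_g$ is nilpotent, since a power of $M_g$ is the matrix of a longer sequence.

*Conclusion.* An integer matrix that is not nilpotent has spectral radius at least one, because the product of its nonzero eigenvalues is a nonzero integer.

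For (b), choose $\beta$ so that $R$ is a nonsingular integer matrix. By (25), every $M_g$ is then an integer matrix. Hence some ordered covering has $\rho(M_g)<1$ if and only if (24) is solvable.

For (a), choose $\beta$ so small that $R$, and with it $A$, is SPD. Let $q$ be a common denominator of the entries of the $Q_a$. If (24) is not solvable, then $\rho(M_g)\ge q^{-n_g}$ for every $g$.

Now take the direct sum of $\nu$ copies of $A$, each with its own copy of the list, where $q^{-1/\nu}\ge\theta$. If (24) is solvable, the copies can be solved exactly, one after another. If it is not, every sequence $g$ spends at most $n_g/\nu$ updates on some copy, and so $\rho(M_g)\ge q^{-n_g/\nu}\ge\theta^{\,n_g}$. **Q.E.D.**
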